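# Primal-Dual Iterations That Are Stable under Every Block Partition: A Converse Fejér Theorem and the Largest Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TriPD algorithm of Latafat, Freris and Patrinos converges under random block-coordinate updates for every partition and all activation probabilities, because it is Fejér monotone in a diagonal metric. We prove a converse. We consider splitting methods whose state is one primal and one dual vector, each influencing the other, and whose coefficients depend on neither the partition nor the probabilities. Such a method keeps the expected norm of its iterates bounded on quadratic problems, for all partitions and probabilities, if and only if it is nonexpansive on these problems in one diagonal metric. It follows that, if an iteration contains $q$ products with the linear mapping or its transpose, the stepsizes must satisfy $\sqrt{\sigma\gamma}\,\ell\le q-2$, where $\ell$ bounds the norm of the mapping. For every $q\ge3$ we construct almost surely convergent methods, for convex problems without a smooth term, that come arbitrarily close to this bound. For three products and one gradient evaluation we determine the optimal stepsize region with a smooth term. We also characterize TriPD, without smooth term and up to primal-dual symmetry, as the only stable method of its cost that fixes the solutions and attains the bound.

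## I. Introduction

We study randomized methods for the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(Lx),\tag{1}$$

where $L\in\mathbb R^{r\times n}$, the functions $g$ and $h$ are proper, closed and convex, and $f$ is convex with a $\beta$-Lipschitz gradient. The TriPD algorithm [1] maps a pair $z=(u,x)$ to $(u^+,x^+)$ by

$$\begin{aligned}\bar u&=\operatorname{prox}_{\sigma h^*}(u+\sigma Lx),\\ x^+&=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)-\gamma L^\top\bar u),\\ u^+&=\bar u+\sigma L(x^+-x).\end{aligned}\tag{2}$$

One may split the coordinates of $z$ into arbitrary blocks and update a random selection of blocks at each iteration. The iterates converge almost surely whenever

$$\sigma\gamma\|L\|^2+\gamma\beta/2<1\tag{3}$$

[1, Thm. III.1]. Neither (2) nor (3) involves the partition or the probabilities, so the method suits agents that do not coordinate.

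The proof in [1] rests on Fejér monotonicity in a diagonal metric, which the third line of (2) supplies. The proof does not apply to the Vũ-Condat algorithm [2], [3], whose metric is not diagonal. We ask whether the diagonal metric and the correction step are necessary, and how far (3) can be enlarged by any method with the same robustness.

Unless stated otherwise, methods store one primal and one dual vector. They are called *block-stable* if the expected norm of the iterates stays bounded for all partitions and all activation probabilities.

### A. Necessity of a Diagonal Metric

Section II proves a dichotomy for methods in which the primal and dual vectors influence each other. Either the method is nonexpansive in one diagonal metric on all quadratic instances, or its expected norm grows exponentially on some instance with two blocks. Any number of proximal and gradient evaluations is allowed. The proof uses only that the method commutes with orthogonal changes of variables and treats independent problems independently.

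### B. The Largest Stepsizes

Suppose that $\|L\|\le\ell$ and that one iteration contains $q$ products with $L$ or $L^\top$. Section III shows that block stability on the linear systems $Lx=0$ already forces

$$\sqrt{\sigma\gamma}\,\ell\le q-2.$$

For synchronous methods and even $q$ the corresponding limit is $q$. In particular, no two-product method with positive stepsizes is block-stable. This last conclusion persists with additional memory, under a nondegeneracy condition.

Section V shows that $q-2$ is sharp for every $q\ge3$ when $f=0$. With three products and one gradient evaluation, as in (2), the optimal region is $\sigma\gamma\ell^2<1$, $\gamma\beta<2$, up to its boundary.

### C. A Characterization of TriPD

Section IV treats methods for $f=0$ that call each proximal mapping once and leave the solutions fixed. If such a method is block-stable on quadratic instances, it has the operator form from which TriPD is derived in [1]. If it also uses three products and has the largest possible stepsizes, it is TriPD or its primal-dual mirror image.

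### Notation and Preliminaries

For $z=(u,x)\in\mathbb R^r\times\mathbb R^n$ let

$$Az=\partial h^*(u)\times\partial g(x),\qquad Mz=(-Lx,L^\top u).$$

The set of primal-dual solutions is $\mathcal S=\{z\mid 0\in Az+Mz+(0,\nabla f(x))\}$. Subscripts $u$ and $x$ denote dual and primal components. Thus $T_{xu}$ is the block of a matrix $T$ that maps the dual input to the primal output.

Fix $\ell>0$ and $\beta\ge0$. The class $\mathcal P(\ell,\beta)$ consists of the instances of (1), in all dimensions, with $\|L\|\le\ell$, with $\beta$-Lipschitz $\nabla f$, and with $\mathcal S\ne\emptyset$. The subclass with $f=0$ is $\mathcal P_0(\ell)$. An instance is *quadratic* if $f$, $g$ and $h^*$ are positive semidefinite quadratic forms, and *bilinear* if all three vanish.

We write $\|z\|_S^2=\langle z,Sz\rangle$. An operator is *averaged* if it equals $(1-\alpha)\mathrm{Id}+\alpha N$ with $N$ nonexpansive and $\alpha\in(0,1)$. Equivalently, for some $c>0$,

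$$\|Tz-Tz'\|^2\le\|z-z'\|^2-c\|(z-Tz)-(z'-Tz')\|^2\quad\text{for all }z,z'.$$

Compositions of averaged operators are averaged, and $\mathrm{Id}-\nabla f$ is averaged if $\beta<2$ [22].

We also use Bernstein's inequality. If a trigonometric polynomial of degree at most $d$ is bounded by $1$ in modulus, then its $j$-th derivative is bounded by $d^j$.

## II. A Converse Fejér Theorem

**Definition II.1 (Splitting method).** A *splitting method* is a fixed finite list of instructions that computes a pair $Tz$ from a pair $z=(u,x)$. Each instruction does one of the following to vectors already available:

- it forms a linear combination, with fixed real coefficients, of primal vectors or of dual vectors;
- it multiplies by $L$ or by $L^\top$ (a *product*);
- it evaluates $\nabla f$, $\operatorname{prox}_{\alpha g}$ or $\operatorname{prox}_{\alpha h^*}$, with a fixed $\alpha>0$.

The constants may depend on $\ell$ and $\beta$. On a quadratic instance $T$ is a matrix.

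The block-coordinate version of $T$ is

$$z^{k+1}=z^k+\sum_{i=1}^m\epsilon_i^{k+1}U_i(Tz^k-z^k),\tag{4}$$

with the activation model of [1].

**Assumption 1.**

(i) $U_1,\dots,U_m$ are diagonal $0$-$1$ matrices with sum $I$.

(ii) The vectors $\epsilon^k\in\{0,1\}^m$ are i.i.d., and $p_i=\mathbb P(\epsilon_i^1=1)>0$ for all $i$.

Two special cases are *independent activation*, in which the entries of $\epsilon^k$ are independent, and *single activation*, in which exactly one entry equals $1$.

**Definition II.2 (Block stability).** A matrix $T$ is *block-stable* if $\sup_k\mathbb E\|z^k\|<\infty$ in (4), for every $z^0$ and every choice allowed by Assumption 1. A method is block-stable on a set of quadratic instances if its matrix is block-stable on each of them.

The sufficiency of a diagonal metric is well known. Let $S\succ0$ be diagonal, let $\Pi=\sum_ip_iU_i$, and let $Tz^\star=z^\star$. Taking expectations block by block gives

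$$\mathbb E\big[\|z^{k+1}-z^\star\|^2_{\Pi^{-1}S}\,\big|\,z^k\big]=\|z^k-z^\star\|^2_{\Pi^{-1}S}+\|Tz^k-z^\star\|_S^2-\|z^k-z^\star\|_S^2.\tag{5}$$

So a matrix that is nonexpansive in $\|\cdot\|_S$ is block-stable. We will also use the following result [5, Thm. 3], [6].

**Fact II.3.** Let $T$ be averaged in $\|\cdot\|_S$ for a diagonal $S\succ0$, and let $\operatorname{fix}T\ne\emptyset$. Under Assumption 1, the sequence (4) converges almost surely to a point of $\operatorname{fix}T$.

The converse concerns a family $\mathcal T$ of matrices, each acting on some space $\mathbb R^r\times\mathbb R^n$.

**Assumption 2.**

(i) If $T,T'\in\mathcal T$, then $T\oplus T'\in\mathcal T$, where the two dual spaces are stacked and so are the two primal spaces.

(ii) If $T\in\mathcal T$ and $O=\operatorname{blkdiag}(O_u,O_x)$ is orthogonal, then $OTO^\top\in\mathcal T$.

(iii) Some member has $T_{ux}\ne0$, and some member has $T_{xu}\ne0$.

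**Theorem II.4.** Under Assumption 2, exactly one of the following holds.

(a) There are $\omega_1,\omega_2>0$ such that every $T\in\mathcal T$ is nonexpansive in the metric $\operatorname{blkdiag}(\omega_1I,\omega_2I)$.

(b) There are a matrix $T\in\mathcal T$ and a partition into two blocks, one of which has at most two coordinates, such that
$$\limsup_{k\to\infty}\,(\mathbb E\|z^k\|)^{1/k}>1\tag{6}$$
for some probabilities and some $z^0$. This happens both for independent and for single activation.

*Proof.* See the Appendix. ∎

The matrices of a splitting method on the quadratic instances of $\mathcal P(\ell,\beta)$ satisfy Assumption 2(i) and (ii). Indeed, each instruction respects separable sums of instances and orthogonal changes of variables. The same holds for the quadratic instances of $\mathcal P_0(\ell)$ and for the bilinear ones.

The parameters of the proximal calls are a poor measure of the stepsize, since relaxation changes the length of a step without changing them. We therefore use the first-order behavior of $T$.

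**Definition II.5 (Stepsizes).** Consider the instance with $n=r=1$, $L=l$, $f(x)=ax^2/2$ and $g=h^*=0$. On it, the matrix of a splitting method is a polynomial in $(l,a)$. The method has *stepsizes* $\sigma,\gamma>0$ if

$$T=I-\begin{pmatrix}\sigma&0\\0&\gamma\end{pmatrix}\begin{pmatrix}0&-l\\ l&a\end{pmatrix}+O(l^2+a^2).\tag{7}$$

For methods designed for $f=0$, we require (7) only at $a=0$.

TriPD and the Vũ-Condat algorithm have their usual stepsizes in this sense. Relaxation by a factor $\lambda$ multiplies both stepsizes by $\lambda$, and $j$-fold composition multiplies them by $j$.

**Corollary II.6.** A splitting method with stepsizes $\sigma,\gamma$ is block-stable on the quadratic instances of $\mathcal P(\ell,\beta)$ if and only if it is nonexpansive on all of them in the metric

$$S=\operatorname{blkdiag}(\sigma^{-1}I,\gamma^{-1}I).\tag{8}$$

The same equivalence holds for the quadratic instances of $\mathcal P_0(\ell)$, and for its bilinear instances.

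*Proof.* See the Appendix. ∎

The metric (8) is the one used for TriPD in [1].

### A. Related Work

Convergent coordinate methods need not be stochastically Fejér monotone, as Fercoq and Bianchi point out [7]. Their method, SPDHG [8], PURE-CD [9] and doubly stochastic PDHG [10] use parameters adapted to the coordinates or to the sampling law. They are outside Definition II.1. Our results describe what is possible without such information.

Ryu [11] characterized Douglas-Rachford splitting among methods with one call to each resolvent and no extra memory. Malitsky and Tam [12] determined the minimal memory for any number of operators. These results concern synchronous iterations, and Definition II.1 follows their way of specifying a class of methods. Chazan and Miranker [13] gave a necessary and sufficient condition for a linear iteration to converge under adversarial update orders and delays. We know of no earlier converse to Fact II.3 for primal-dual methods.

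Our proofs borrow several classical ideas. One is the link between sign reversal and principal minors [14]. Another is the use of separating hyperplanes to produce diagonal scalings and multipliers [15], [16]. Extremal properties of polynomials are a standard tool for bounding the stability intervals of explicit integrators [17].

## III. Limits on the Stepsizes

**Theorem III.1.** Consider a splitting method with stepsizes $\sigma,\gamma$ that contains $q$ products.

(i) If it is block-stable on the bilinear instances of $\mathcal P_0(\ell)$, then $q\ge3$ and
$$\sqrt{\sigma\gamma}\,\ell\le q-2.\tag{9}$$

(ii) If it evaluates $\nabla f$ once and is block-stable on the quadratic instances of $\mathcal P(\ell,\beta)$, then in addition $\gamma\beta\le2$.

*Proof.* See the Appendix. ∎

Part (i) uses only instances with $g=0$ and $h=\delta_{\{0\}}$, so restricting to separable functions does not avoid it.

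The bound limits the convergence rate. On the instance of Definition II.5 with $a=O(|l|)$, equation (7) gives $\det(I-T)=\sigma\gamma l^2+O(|l|^3)$. The spectral radius of $T$ is therefore at least $1-(q-2)|l|/\ell-O(l^2)$ as $l\to0$.

For comparison, we record the synchronous limit.

**Proposition III.2.** Suppose that a splitting method with stepsizes $\sigma,\gamma$ and $q$ products has bounded synchronous iterates on the bilinear instances of $\mathcal P_0(\ell)$. Then $\sqrt{\sigma\gamma}\,\ell\le q$. For even $q$, every smaller positive value is achieved by a method whose synchronous iterates converge to a solution on all of $\mathcal P_0(\ell)$.

*Proof.* See the Appendix. ∎

We count the products needed to evaluate $T$ from the pair $z$ alone, so (2) has three. An implementation can save work by keeping $Lx$ up to date whenever $x$ changes [1, Rem. II.1]. This does not alter the map $T$ or the bound (9).

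A different option is to enlarge the state and subject all of it to (4). The next result shows that two products remain insufficient.

**Proposition III.3.** Extend Definition II.1 to states consisting of finitely many dual and primal vectors. Let $T(l)$ be the matrix of such a method on the scalar bilinear instance $L=l$. Suppose that $1$ is an algebraically simple eigenvalue of both $T_{uu}(0)$ and $T_{xx}(0)$, with right eigenvectors $v_u,v_x$ and left eigenvectors $w_u,w_x$. Suppose also, in place of (7), that

$$w_u^\top T_{ux}'(0)v_x\ne0,\qquad w_x^\top T_{xu}'(0)v_u\ne0.\tag{10}$$

If the method has at most two products, then $T(l)$ is not block-stable for any sufficiently small $l\ne0$.

*Proof.* See the Appendix. ∎

## IV. Methods with One Call to Each Proximal Mapping

The *mirror image* of a method for $f=0$ is obtained by exchanging $(u,h^*,\sigma,L)$ with $(x,g,\gamma,-L^\top)$.

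**Theorem IV.1.** Consider a splitting method for $f=0$ with stepsizes $\sigma,\gamma$. Let it contain one proximal call for $h^*$, one for $g$, and any number of products. Suppose that $\mathcal S\subseteq\operatorname{fix}T$ on every instance of $\mathcal P_0(\ell)$, and that the method is block-stable on the quadratic ones. Then the following hold.

(i) On every instance of $\mathcal P_0(\ell)$, the operator $T$ is nonexpansive in the metric (8), and
$$Tz=z+S^{-1}(H-M)(\bar z-z),\qquad \bar z=(H+A)^{-1}(H-M)z.\tag{11}$$
Here $H$ is block triangular, its diagonal blocks are positive multiples of $I$, and its off-diagonal block is a polynomial in $L$ and $L^\top$.

(ii) $\sigma\gamma\ell^2\le1$.

(iii) If $\sigma\gamma\ell^2=1$ and there are three products, then $T$ is the TriPD operator (2) with $f=0$, or its mirror image.

*Proof.* See the Appendix. ∎

In [1], the form (11) is a design choice adapted from [19]. Part (i) shows that, in this class, block stability forces it. Part (ii) shows that additional products alone cannot enlarge the stepsizes in this class.

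## V. Algorithms That Reach the Limits

### A. Three Products and One Gradient

To fill the region allowed by Theorem III.1, it suffices to take the gradient step before the rest of (2). As in [1], we allow positive definite diagonal stepsize matrices $\Sigma$ and $\Gamma$, and we write $\operatorname{prox}^V_g=(\mathrm{Id}+V^{-1}\partial g)^{-1}$.

> **Algorithm 1** (one evaluation of $T$ at $(u,x)$)
>
> 1. $v=x-\Gamma\nabla f(x)$
> 2. $\bar u=\operatorname{prox}_{h^*}^{\Sigma^{-1}}(u+\Sigma Lv)$
> 3. $x^+=\operatorname{prox}_g^{\Gamma^{-1}}(v-\Gamma L^\top\bar u)$
> 4. $u^+=\bar u+\Sigma L(x^+-v)$

**Theorem V.1.** Let $\mathcal S\ne\emptyset$. Suppose that $\|\nabla f(x)-\nabla f(x')\|_{Q^{-1}}\le\beta_f\|x-x'\|_Q$ for all $x,x'$, where $Q\succ0$, and that

$$\Gamma^{-1}\succ L^\top\Sigma L,\qquad \Gamma^{-1}\succ\tfrac{\beta_f}2Q.\tag{12}$$

Then the operator of Algorithm 1 is averaged in the metric $\operatorname{blkdiag}(\Sigma^{-1},\Gamma^{-1})$, and

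$$\operatorname{fix}T=\{(u^\star+\Sigma L\Gamma\nabla f(x^\star),\,x^\star)\mid(u^\star,x^\star)\in\mathcal S\}.$$

Under Assumption 1, the sequence (4) converges almost surely to such a point.

*Proof.* See the Appendix. ∎

For scalar stepsizes, Algorithm 1 satisfies (7), and (12) holds on $\mathcal P(\ell,\beta)$ when $\sigma\gamma\ell^2<1$ and $\gamma\beta<2$. By Theorem III.1, no block-stable splitting method with three products and one gradient evaluation goes beyond the closure of this region.

**Remark V.2.** The range (12) is known for synchronous methods. Eliminating $u$ from the synchronous Algorithm 1 gives Yan's PD3O [18]. Composing the gradient step with the mirror image of TriPD gives the method of [19], [20], for which a diagonal Lyapunov function is used in [21]. Theorem V.1 is included to show that Theorem III.1 is sharp.

### B. Any Number of Products

Let $f=0$ and $q\ge3$. The next scheme alternates dual and primal moves. The inner moves are reflections, the first and last moves are plain proximal steps, and one correction ends the iteration.

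> **Algorithm 2** (one evaluation of $T_q$ at $(u,x)$, with parameters $\sigma_0,\gamma_0>0$)
>
> Set $\lambda_1=\lambda_{q-1}=1$, and $\lambda_j=2$ for $1<j<q-1$.
>
> For $j=1,\dots,q-1$:
>
> - if $j$ is odd, set $e=\operatorname{prox}_{\sigma_0h^*}(u+\sigma_0Lx)-u$ and $u\leftarrow u+\lambda_je$;
> - if $j$ is even, set $e=\operatorname{prox}_{\gamma_0g}(x-\gamma_0L^\top u)-x$ and $x\leftarrow x+\lambda_je$.
>
> Finally, set $u\leftarrow u+\sigma_0Le$ if $q$ is odd, and $x\leftarrow x-\gamma_0L^\top e$ if $q$ is even.

The scheme uses $q$ products and $q-1$ proximal calls. The operator $T_3$ is TriPD.

**Theorem V.3.** Let $q\ge3$.

(i) The method $T_q$ has stepsizes $(q-2)\sigma_0$ and $(q-2)\gamma_0$. If $\sigma_0\gamma_0\ell^2\le1$, it is nonexpansive in the metric (8) on every instance of $\mathcal P_0(\ell)$. Hence equality in (9) is attained by a block-stable method.

(ii) Let $\sigma,\gamma>0$ satisfy $\sqrt{\sigma\gamma}\,\ell<q-2$. For suitable $\sigma_0,\gamma_0$ and $\varepsilon\in(0,1)$, the operator $T=(1-\varepsilon)T_q+\varepsilon T_3$ is a splitting method with $q$ products and stepsizes $\sigma,\gamma$. On every instance of $\mathcal P_0(\ell)$ and under Assumption 1, its iterates (4) converge almost surely to a point of $\mathcal S$.

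*Proof.* See the Appendix. ∎

For example, one more product and one more proximal call than TriPD allow both stepsizes to be doubled.

## VI. Application: Distributed Optimization

Consider the network problem of [1, Sec. V]. Agents on a graph minimize $\sum_if_i(x_i)+g_i(x_i)+h_i(L_ix_i)$ subject to $A_{ij}x_i+A_{ji}x_j=b_{ij}$ on each edge. Assume that each $\nabla f_i$ is $\beta_i$-Lipschitz and that a primal-dual solution exists.

This is an instance of (1) in which $L$ lists all the vectors $L_ix_i$ and $A_{ij}x_i$. The function $h$ is the sum of the $h_i$ and of the indicators of the edge constraints. Agent $i$ owns $x_i$ and the dual variables $y_i$ and $w_{ij}$, with stepsizes $\tau_i$, $\sigma_i$ and $\kappa_{ij}=\kappa_{ji}$.

Take one block per agent and write $v_i=x_i-\tau_i\nabla f_i(x_i)$. In Algorithm 1, an active agent computes

$$\begin{aligned}\bar w_{ij}&=\tfrac12(w_{ij}+w_{ji})+\tfrac{\kappa_{ij}}2(A_{ij}v_i+A_{ji}v_j-b_{ij}),\\ \bar y_i&=\operatorname{prox}_{\sigma_ih_i^*}(y_i+\sigma_iL_iv_i),\\ x_i^+&=\operatorname{prox}_{\tau_ig_i}\Big(v_i-\tau_iL_i^\top\bar y_i-\tau_i\sum_jA_{ij}^\top\bar w_{ij}\Big),\\ y_i^+&=\bar y_i+\sigma_iL_i(x_i^+-v_i),\\ w_{ij}^+&=\bar w_{ij}+\kappa_{ij}A_{ij}(x_i^+-v_i),\end{aligned}$$

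where $j$ ranges over its neighbors. It then sends the new values of $A_{ij}v_i$ and $w_{ij}$ to neighbor $j$. The messages have the same size as in [1].

Let $c_i=\|\sigma_iL_i^\top L_i+\sum_j\kappa_{ij}A_{ij}^\top A_{ij}\|$. The matrix $L^\top\Sigma L$ is block diagonal over the agents. Theorem V.1 therefore gives almost sure convergence, for all positive activation probabilities, under the local condition

$$\tau_i\max\{\beta_i/2,\ c_i\}<1.$$

The condition in [1] is $\tau_i(\beta_i/2+c_i)<1$, so the primal stepsize can be up to twice as large. We do not claim optimality for this particular partition, since our lower bounds range over all partitions.

## VII. Conclusions

For splitting methods acting on a primal-dual pair, block stability on quadratic problems is equivalent to nonexpansiveness in a diagonal metric. This limits $\sqrt{\sigma\gamma}\,\ell$ to $q-2$, and the limit is sharp.

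Three questions remain open. Our instability results concern the expected norm, and we have not shown that they can be strengthened to almost sure divergence. We have not determined the joint region for $\sigma\gamma\ell^2$ and $\gamma\beta$ when $q\ge4$. Finally, we do not know whether additional memory can improve on $q-2$ when $q\ge3$.

## Appendix

We begin with an instability criterion.

**Lemma A.1.** Let $R=I-T$, and let $U_1,U_2$ be a partition. Let $\eta_1>0$ and $\eta_2\in\mathbb C\setminus\{0\}$ satisfy

$$1+\operatorname{Re}\eta_2>|\eta_2|,\qquad\det(R+\eta_1^{-1}U_1+\eta_2^{-1}U_2)=0.$$

Then (6) holds for some probabilities and some real $z^0$, both for single and for independent activation.

*Proof.* Let $\xi\ne0$ be a complex null vector of the displayed matrix. Updating block $i$ alone applies $G_i=I-U_iR$, and $G_i\xi=\xi+\eta_i^{-1}U_i\xi$. Hence

$$(\eta_1G_1+\eta_2G_2)\xi=\theta\xi,\qquad\theta=1+\eta_1+\eta_2,\qquad\operatorname{Re}\theta>|\eta_1|+|\eta_2|.$$

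Let $\varphi$ be a complex function of the activation vector with $|\varphi|\le1$, and put $W=\mathbb E[\varphi(\epsilon^1)(I-\sum_i\epsilon^1_iU_iR)]$. Since the activation vectors are i.i.d.,

$$\|W^kz^0\|=\big\|\mathbb E[\varphi(\epsilon^1)\cdots\varphi(\epsilon^k)z^k]\big\|\le\mathbb E\|z^k\|.$$

So it suffices to make $\xi$ an eigenvector of $W$ with eigenvalue of modulus greater than $1$. The real or the imaginary part of $\xi$ then serves as $z^0$.

For single activation, take $p_i=|\eta_i|/(|\eta_1|+|\eta_2|)$, and let $\varphi=\eta_i/|\eta_i|$ when block $i$ is active. The eigenvalue is $\theta/(|\eta_1|+|\eta_2|)$, whose real part exceeds $1$.

For independent activation, take $p_i=t|\eta_i|/(1+t|\eta_i|)$ with $t>0$. Let $\varphi$ equal $1$ if no block is active, $\eta_i/|\eta_i|$ if only block $i$ is active, and $0$ if both are. The eigenvalue is

$$\frac{1+t\theta}{(1+t|\eta_1|)(1+t|\eta_2|)},$$

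whose real part exceeds $1$ for small $t$. ∎

### Proof of Theorem II.4

By (5), the two alternatives exclude each other. Consider

$$\mathcal K=\big\{\big(\|(Tz)_u\|^2-\|z_u\|^2,\ \|(Tz)_x\|^2-\|z_x\|^2\big)\ \big|\ T\in\mathcal T,\ z\text{ arbitrary}\big\}.$$

Scaling $z$ scales a point of $\mathcal K$, and direct sums add points of $\mathcal K$. So $\mathcal K$ is a convex cone in $\mathbb R^2$.

*Case 1: $\mathcal K$ misses the open positive quadrant.* By separation, there is a nonzero $(\omega_1,\omega_2)\ge0$ whose inner product with every point of $\mathcal K$ is nonpositive. If $\omega_1=0$, then $\|(Tz)_x\|\le\|z_x\|$ for all $T$ and $z$. This forces $T_{xu}=0$ for all $T$, contrary to Assumption 2(iii). Likewise $\omega_2\ne0$, and (a) holds.

*Case 2: some $T$ and $z$ give a point of the open positive quadrant.* Replacing them by $T\oplus T$ and $z\oplus0$, we may assume that there are more than two coordinates. With $R=I-T$, we have

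$$\langle(Rz)_j,z_j\rangle<\tfrac12\|(Rz)_j\|^2,\qquad j\in\{u,x\}.$$

For small $s>0$ the matrix $R+sI$ is invertible. By continuity, $d=(R+sI)z$ satisfies

$$\big\langle d_j,((R+sI)^{-1}d)_j\big\rangle<\frac{\|d_j\|^2}{2+s},\qquad j\in\{u,x\}.\tag{13}$$

In particular $d_u\ne0$ and $d_x\ne0$. By Assumption 2(ii), we may assume that $d_u$ and $d_x$ are multiples of the first dual and the first primal coordinate vector, with factors $\delta_1,\delta_2>0$.

Let $Z(s)$ be the $2\times2$ principal submatrix of $(R+sI)^{-1}$ on these two coordinates, and let $Y=Z(s)-(2+s)^{-1}I$. Then (13) says that both entries of $Y\delta$ are negative, where $\delta=(\delta_1,\delta_2)$.

The principal minors of $Z(s)$ are rational functions of $s$. None vanishes identically, because $sZ(s)\to I$ as $s\to\infty$. After a small change of $s$ with $\delta$ fixed, all of them are nonzero and $Y\delta<0$ still holds.

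If $Y_{11}\ge0$ and $Y_{22}\ge0$, then

$$Y_{12}<-Y_{11}\delta_1/\delta_2\le0,\qquad Y_{21}<-Y_{22}\delta_2/\delta_1\le0,$$

and so $\det Y<0$. Thus in every case some principal submatrix of $Y$ has a negative real eigenvalue. The corresponding submatrix $Z_J$ of $Z(s)$ has a real eigenvalue $\zeta<1/(2+s)$, and $\zeta\ne0$ by the choice of $s$.

Let $U_2$ select the one or two coordinates in $J$, and let $U_1=I-U_2$. Then

$$\det\big(R+sU_1+(s-\zeta^{-1})U_2\big)=\det(R+sI)\,\det(I-\zeta^{-1}Z_J)=0.$$

The number $s-\zeta^{-1}$ is positive if $\zeta<0$, and less than $-2$ if $\zeta>0$. In both cases its reciprocal $\eta_2$ is real and greater than $-1/2$. Lemma A.1 with $\eta_1=1/s$ gives (b). ∎

### Proof of Corollary II.6

Sufficiency follows from (5). For necessity, note that each of the three families contains the scalar bilinear instances, so (7) gives Assumption 2(iii). Theorem II.4 then provides weights $\omega_1,\omega_2>0$. On the scalar bilinear instance, one application of $T$ changes $\omega_1u^2+\omega_2x^2$ by

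$$2l(\omega_1\sigma-\omega_2\gamma)ux+O(l^2).$$

This is nonpositive for both signs of $l$, so $\omega_1\sigma=\omega_2\gamma$. ∎

### Proof of Theorem III.1

(i) On the scalar bilinear instance, each proximal call is the identity and each gradient is zero. Each product multiplies by $l$ and changes a primal vector into a dual one, or conversely. Hence $T_{uu}$ and $T_{xx}$ are even polynomials in $l$, while $T_{ux}$ and $T_{xu}$ are odd. By (7), there is at least one product of each kind.

Suppose that the first product in the list is with $L$. The other case is symmetric. The argument of this product is a primal vector formed before any product with $L^\top$, so it does not depend on $u$. Therefore $T_{uu}$ and $T_{xu}$ have degree at most $q-1$. Put

$$P(t)=T_{uu}(\ell t),\qquad V(t)=\sqrt{\sigma/\gamma}\;T_{xu}(\ell t),\qquad\nu=\sqrt{\sigma\gamma}\,\ell.$$

Then $P(0)=1$ and $V'(0)=-\nu$. Corollary II.6, applied to $z=(1,0)$, gives

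$$P(t)^2+V(t)^2\le1\qquad(|t|\le1).\tag{14}$$

If $q$ is odd, the odd polynomial $V$ has degree at most $q-2$. Bernstein's inequality for the first derivative of $V(\sin\vartheta)$ at $\vartheta=0$ gives $\nu\le q-2$.

If $q$ is even, the even polynomial $P$ has degree at most $q-2$. Expanding (14) at $t=0$ gives $\nu^2\le-P''(0)$. Bernstein's inequality for the second derivative of $P(\sin\vartheta)$ gives $|P''(0)|\le(q-2)^2$.

So (9) holds in both cases, and $\nu>0$ implies $q\ge3$.

(ii) Take $l=0$ in Definition II.5. Then $T$ is diagonal. With one gradient evaluation, $T_{xx}$ is affine in $a$, so it equals $1-\gamma a$. Boundedness under full activation at $a=\beta$ gives $\gamma\beta\le2$. ∎

### Proof of Proposition III.2

Let $\nu=\sqrt{\sigma\gamma}\,\ell$, and let $P(t)=\tfrac12\operatorname{tr}T(\ell t)$ on the scalar bilinear instance. This is an even polynomial of degree at most $q$. For $|t|\le1$ the eigenvalues of $T(\ell t)$ lie in the closed unit disk, so $|P(t)|\le1$ and $\det T(\ell t)\le1$. By (7) and parity,

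$$\det T(\ell t)=1+(P''(0)+\nu^2)t^2+O(t^4).$$

Hence $\nu^2\le-P''(0)\le q^2$, by Bernstein's inequality.

For the second claim, consider the Chambolle-Pock method [4] with $\sigma_0\gamma_0\ell^2<1$ and relaxation $\lambda\in(0,2)$. It has two products and converges to a solution on $\mathcal P_0(\ell)$ [2]. Its $(q/2)$-fold composition has stepsizes $q\lambda\sigma_0/2$ and $q\lambda\gamma_0/2$, which give every $\nu\in(0,q)$. ∎

### Proof of Proposition III.3

Normalize the eigenvectors so that $w_u^\top v_u=w_x^\top v_x=1$, and let $R=I-T$. The degree count in the proof of Theorem III.1 shows that $T_{ux}=lB$ and $T_{xu}=lC$ for constant matrices $B,C$. It also shows that one diagonal block of $T$ does not depend on $l$. By symmetry, let it be $T_{uu}$.

For $(\eta,l)$ near $(0,0)$, the matrix

$$R_{uu}-l^2\eta\,B\big(I+\eta R_{xx}(l)\big)^{-1}C$$

has a simple eigenvalue $\lambda(\eta,l)$ near $0$, which is analytic in $(\eta,l)$. It satisfies $\lambda(0,l)=0$ and

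$$\lambda(\eta,l)=-l^2\psi(1/\eta)+O(|l|^3),\qquad\psi(s)=w_u^\top B\,(R_{xx}(0)+sI)^{-1}Cv_u.$$

The rational function $\psi$ has residue $(w_u^\top Bv_x)(w_x^\top Cv_u)$ at $s=0$. This is nonzero by (10), so $\psi\not\equiv0$. Hence $\lambda(\cdot,l)$ is not constant for small $l\ne0$.

By the open mapping theorem, there is a complex $\eta_2$ with $0<|\eta_2|<1/2$ for which $\lambda(\eta_2,l)$ is real and negative. Put $\eta_1=-1/\lambda(\eta_2,l)$. Let $U_1$ select the dual coordinates and $U_2$ the primal ones. Taking the Schur complement of the primal block gives $\det(R+\eta_1^{-1}U_1+\eta_2^{-1}U_2)=0$, and Lemma A.1 applies. ∎

### Proof of Theorem IV.1

Rescale $u$ by $\sigma^{-1/2}$ and $x$ by $\gamma^{-1/2}$. We may then assume $\sigma=\gamma=1$ and $S=I$, with $\ell$ replaced by $\sqrt{\sigma\gamma}\,\ell$.

*Step 1: a linear description.* Let $\alpha_1,\alpha_2$ be the parameters of the calls for $h^*$ and $g$, and let $\bar z=(\bar u,\bar x)$ be their outputs. The calls subtract $\alpha_1y_u$ and $\alpha_2y_x$ from their arguments, where $y=(y_u,y_x)\in A\bar z$. If $y$ is regarded as a free input, the method becomes linear:

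$$\bar z=Bz-Ny,\qquad z^+=T^0z-Ky.$$

The blocks of $B,N,T^0,K$ are fixed polynomials in $L$ and $L^\top$, and they are determined by the scalar case. The matrix $T^0$ is the method on the bilinear instance. The matrix $N$ is block triangular with diagonal blocks $\alpha_1I$ and $\alpha_2I$. On a given instance, the actual run is the unique one with $y\in A\bar z$.

Fix $z=(u,x)$. It solves the instance with $h^*=\langle Lx,\cdot\rangle$ and $g=-\langle L^\top u,\cdot\rangle$, on which $y=-Mz$. Since solutions are fixed points, $T^0=I-KM$. Comparing with (7) shows that $K=I$ at $L=0$. With $e=y+Mz$ we obtain

$$z^+=z-Ke,\qquad\bar z=(B+NM)z-Ne.$$

The same $z$ solves the instance with $h^*=\delta_{\{u\}}$ and $g=\delta_{\{x\}}$. There $\bar z=z$ and $Ke=0$. For small $L$ the matrix $K$ is invertible, so $e=0$ and $B+NM=I$. This polynomial identity then holds for every $L$. Thus

$$z^+=z-Ke,\qquad\bar z=z-Ne,\qquad y=e-Mz.\tag{15}$$

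*Step 2: multipliers.* Let $z$, $e$ and $L$ vary freely in (15), in all dimensions and with $\|L\|\le\ell$. By scaling and direct sums, the triples

$$\big(\|z^+\|^2-\|z\|^2,\ \langle\bar u,y_u\rangle,\ \langle\bar x,y_x\rangle\big)$$

form a convex cone.

This cone misses the open positive orthant. Indeed, suppose that both inner products are positive. Let $h^*$ and $g$ be the quadratic forms with Hessians $y_uy_u^\top/\langle\bar u,y_u\rangle$ and $y_xy_x^\top/\langle\bar x,y_x\rangle$. Then $y\in A\bar z$, so $z^+=Tz$, and Corollary II.6 gives $\|z^+\|\le\|z\|$.

By separation, there is a nonzero $(\mu_0,\mu_1,\mu_2)\ge0$ such that

$$\mu_0(\|z^+\|^2-\|z\|^2)+2\mu_1\langle\bar u,y_u\rangle+2\mu_2\langle\bar x,y_x\rangle\le0\tag{16}$$

throughout. Take $L=0$, take $u,x\ne0$, and let $e$ be a small positive multiple of $z$. Both inner products are then positive, so $\mu_0>0$, and we normalize $\mu_0=1$.

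For $e=0$, (16) reads $(\mu_1-\mu_2)\langle u,Lx\rangle\le0$ for all $u,x,L$. Hence $\mu_1=\mu_2=:\mu$. Since $M$ is skew-symmetric, (16) becomes

$$2\big\langle z,\ (\mu(I-MN)-K)e\big\rangle+\|Ke\|^2-2\mu\langle Ne,e\rangle\le0.$$

The left side is affine in $z$, so $K=\mu(I-MN)$. Setting $L=0$ gives $\mu=1$.

With $H=N^{-1}$, (15) now gives $z^+=z+(H-M)(\bar z-z)$ and $(H-M)z=H\bar z+y$. This is (11). Applying (16) to the difference of two runs, and using the monotonicity of $\partial h^*$ and $\partial g$, shows that $T$ is nonexpansive on every instance. This proves (i).

*Step 3: the stepsizes.* In the scalar case,

$$T^0=I-M+MNM=\begin{pmatrix}1-\alpha_2l^2&l+l^2N_{xu}\\-l+l^2N_{ux}&1-\alpha_1l^2\end{pmatrix}.\tag{17}$$

One of $N_{xu},N_{ux}$ vanishes, so one entry of $T^0$ equals $\pm l$. Since $\|T^0\|\le1$ at $l=\ell$, we get $\ell\le1$. This proves (ii).

*Step 4: uniqueness.* Let $\ell=1$, and let there be three products. Both diagonal entries of (17) have degree two, so the order of the products is $L,L^\top,L$ or $L^\top,L,L^\top$. The second case is the mirror image of the first, so consider the first.

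The entry $T^0_{xu}$ is odd and has degree at most two. Hence $N_{ux}=0$ and $T^0_{xu}=-l$. At $l=1$ this entry has modulus one while $\|T^0\|\le1$, so the other entries in its row and column vanish. Thus $\alpha_1=\alpha_2=1$.

On the scalar bilinear instance, the only product with $L^\top$ has an argument of the form $c_1u+c_2lx$. Its result enters $x^+$ with a factor $c_3$ and enters $u^+$ with a factor $c_4l$. The entries $T^0_{xu}$, $T^0_{xx}$ and $T^0_{uu}$ give

$$c_1c_3=c_2c_3=c_1c_4=-1.$$

So the cubic coefficient of $T^0_{ux}$ is $c_2c_4=-1$, which means $N_{xu}=-l$. Therefore

$$H=\begin{pmatrix}I&0\\L^\top&I\end{pmatrix},$$

and (11) is (2) with $f=0$ and $\sigma=\gamma=1$. ∎

### Proof of Theorem V.1

Rescale $u$ by $\Sigma^{-1/2}$ and $x$ by $\Gamma^{-1/2}$. This preserves the coordinate blocks and reduces the claim to $\Sigma=I$ and $\Gamma=I$. Condition (12) then gives $\|L\|<1$ and a Lipschitz constant of $\nabla f$ smaller than $2$.

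Algorithm 1 is the composition of the averaged map $(u,x)\mapsto(u,x-\nabla f(x))$ with $T_3$. So it suffices to show that $T_3$ is averaged.

In the following inequalities, each letter denotes the difference between corresponding vectors in two runs. Put

$$E_\pm(u,x)=\|u\|^2+\|x\|^2\pm2\langle u,Lx\rangle.$$

For a dual proximal step from $(u,x)$ with output $\bar u$, and for a primal one from $(u,x)$ with output $\bar x$, monotonicity gives

$$\langle\bar u,\bar u-u\rangle\le\langle\bar u,Lx\rangle,\qquad\langle\bar x,\bar x-x\rangle\le-\langle u,L\bar x\rangle.\tag{18}$$

Using $2\langle b,b-a\rangle=\|b\|^2-\|a\|^2+\|b-a\|^2$, we obtain

$$E_-(\bar u,x)\le\|u\|^2+\|x\|^2-\|\bar u-u\|^2\tag{19}$$

and, with $e=\bar x-x$,

$$\|u+Le\|^2+\|\bar x\|^2\le E_-(u,x)-\|e\|^2+\|Le\|^2.\tag{20}$$

Apply (19), and then (20) with $\bar u$ in place of $u$. This shows that $T_3$ decreases the squared distance between two runs by at least $\|\bar u-u\|^2+(1-\|L\|^2)\|e\|^2$. That quantity dominates a positive multiple of the squared norm of the residual difference $(\bar u-u+Le,\ e)$. So $T_3$ is averaged.

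It remains to find the fixed points, and letters now denote actual vectors. We have $Tz=z$ exactly when $x^+=x$ and $u=\bar u+L\nabla f(x)$. In that case $u+Lv=\bar u+Lx$. Steps 2 and 3 of the algorithm then say that $Lx\in\partial h^*(\bar u)$ and $-\nabla f(x)-L^\top\bar u\in\partial g(x)$, that is, $(\bar u,x)\in\mathcal S$. Conversely, substitution shows that every point of the stated form is fixed. Fact II.3 completes the proof. ∎

### Proof of Theorem V.3

(i) The factors $\lambda_j$ sum to $q-2$ over the odd indices, and also over the even indices. The final correction is $O(l^2)$ on the scalar bilinear instance. This gives the stepsizes.

Rescale so that $\sigma_0=\gamma_0=1$ and $\|L\|\le1$. The metric (8) is then a multiple of the Euclidean one. As before, letters denote differences between two runs.

For a dual reflection $u'=2\bar u-u$, (18) gives

$$\|u'\|^2-\|u\|^2=4\langle\bar u,\bar u-u\rangle\le2\langle u+u',Lx\rangle.$$

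For a primal reflection $x'=2\bar x-x$ it gives $\|x'\|^2-\|x\|^2\le-2\langle u,L(x+x')\rangle$. Equivalently,

$$E_-(u',x)\le E_+(u,x),\qquad E_+(u,x')\le E_-(u,x).\tag{21}$$

By (19) and (21), the initial squared distance bounds $E_-$ after each dual move and $E_+$ after each primal move, up to move $q-2$.

If the last move is primal, (20) bounds the final squared distance by the preceding value of $E_-$. If it is dual, put $e=\bar u-u$. Then (18) gives

$$\|\bar u\|^2+\|x-L^\top e\|^2\le E_+(u,x)-\|e\|^2+\|L^\top e\|^2\le E_+(u,x).$$

In both cases $T_q$ is nonexpansive.

(ii) Put $c=(1-\varepsilon)(q-2)+\varepsilon$, and choose $\varepsilon$ so small that $c>\sqrt{\sigma\gamma}\,\ell$. Let $\sigma_0=\sigma/c$ and $\gamma_0=\gamma/c$. Then $T$ has stepsizes $\sigma,\gamma$, and $\sigma_0\gamma_0\ell^2<1$.

No additional product is needed. This is clear for $q=3$. For $q\ge4$, let $(u_1,x_2)$ be the pair after the first two moves of Algorithm 2. The first and third moves compute $Lx$ and $Lx_2$, and

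$$T_3z=\Big(u_1+\tfrac{\sigma_0}2(Lx_2-Lx),\ \tfrac12(x+x_2)\Big).$$

By Theorem V.1 with $f=0$, the operator $T_3$ is averaged in the metric (8), and $\operatorname{fix}T_3=\mathcal S$. Since $T_q$ is nonexpansive, $T$ is averaged. Every move of Algorithm 2 fixes the points of $\mathcal S$, so $\mathcal S\subseteq\operatorname{fix}T$.

Conversely, let $Tz=z$ and $z^\star\in\mathcal S$. Then

$$\|z-z^\star\|_S\le(1-\varepsilon)\|z-z^\star\|_S+\varepsilon\|T_3z-z^\star\|_S.$$

Since $T_3$ is averaged, this forces $T_3z=z$. Hence $\operatorname{fix}T=\mathcal S$, and Fact II.3 applies. ∎
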